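\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{The Exact Minimax Risk of Sparse Poisson Recovery\\ over All Bounded Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonnegative vector with $k$ nonzero entries out of $p$ and total mass at most $s$ is observed through $n$ Poisson counts with background rate $b$. The entries of the sensing matrix may be chosen freely in $[0,1]$. We determine the smallest worst-case mean squared error that any matrix and any decoder can achieve. Unless photons are scarce, and given a number of measurements polynomial in $k\log p$, it is asymptotically equal to a min-max expression in harmonic means of the Poisson rates. With $L=\log(ep/k)$, the expression has three phases as the background grows: $ks/n$, then $\frac e2k^2bL/n$, then $2(\sqrt b+\sqrt{b+s})^2kL/n$. In the first phase a fixed matrix performs as well as an oracle that knows the support, which is impossible under Gaussian noise. We also find the risk up to absolute constants for every $s$ and $b$ as soon as $n\ge CkL$, and attain it with one matrix and a polynomial-time decoder.
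\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper asks how accurately a sparse mixture can be recovered from counts. We work in the model of Rohban, Motamedvaziri and Saligrama \cite{RMS} with a common background rate:
$$y_i\sim\Poisson(b+\mathbf a_i^\top\w),\qquad i=1,\dots,n.$$
The signal $\w\in\mathbb R_+^p$ has at most $k$ nonzero entries and $\|\w\|_1\le s$. The sensing matrix $\A=[\mathbf a_1,\dots,\mathbf a_n]^\top$ has entries in $[0,1]$, and its column sums are unrestricted.

Three conclusions are put forward in \cite{RMS}. The squared error grows with the scale $s$, its optimal order is $ks/n$ whatever the dimension $p$, and unequal sensors enter through the harmonic mean of their rates. Optimality is asserted there when all rates are comparable. We show that a factor $L=\log(ep/k)$ is unavoidable in that regime. The fundamental limit therefore depends on matrices whose rates are very unequal, and finding it requires an optimization over all matrices.

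We carry out this optimization. Under the conditions of Section \ref{MR}, the best possible worst-case mean squared error is
\begin{equation}\label{phases}
R^\star\sim\begin{cases}
ks/n, & kb\ll s/L,\\
\frac e2\,k^2bL/n, & s/L\ll kb\ll s,\\
2(\sqrt b+\sqrt{b+s})^2\,kL/n, & s\ll kb,
\end{cases}
\end{equation}
and a single formula also covers both transitions. Thus the rate proposed in \cite{RMS} is correct, with constant one, when the background is weak and the matrix is well designed.

\noindent{\bf Role of the Harmonic Mean:}
A sensor that sees none of the large entries of $\w$ is almost noiseless, so it is very good at ruling out false entries. The cost of searching for the support is therefore set by the harmonic mean of the rates, which such sensors dominate. The designer can create dark sensors by making rows sparse. A hard signal answers by splitting its nonzero entries into two kinds. \emph{Bright} entries carry the mass and illuminate as many sensors as possible. \emph{Faint} entries lie just below the resulting detection threshold. The minimax risk is the value of this game.

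Section \ref{PS} fixes notation and Section \ref{MR} states the results. Section \ref{CO} lists what remains open, and Section \ref{AP} contains all proofs.

\subsection{Related Work}
Most theory for Poisson compressed sensing bounds the column sums of the matrix. Upper bounds for dense and expander matrices under that constraint appear in \cite{RWHM,RJ}. Minimax rates for shifted matrices with restricted isometry or eigenvalue properties appear in \cite{JRW,LR}, and they carry a logarithm of $p$. The closest upper bound in our normalization is due to Hunt et al.\ \cite{Hunt}. For $b=0$ and Bernoulli$(q)$ entries, their weighted LASSO has squared error $O((k+1/q)s\log p/n)$ in a range of parameters. All these results concern prescribed families of matrices.

Matrix design has been treated numerically by minimizing coherence \cite{MS}. The best density in the third phase of \eqref{phases} is familiar from signal-to-noise calculations for coded apertures \cite{GP}. That vanishing rates can reveal a support was observed for topic models in \cite{Bing}. We know of no earlier determination of the risk over all bounded matrices, even up to constants.

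Under Gaussian noise, Cand\`es and Davenport \cite{CD} proved that no matrix removes the logarithm. The Gaussian constant $2k\log(p/k)$, and the use of spikes just below threshold to prove it, come from \cite{DJHS,SC}. Our decoders borrow list-disjunct matrices from group testing \cite{Cher,INR}, iterative hard thresholding \cite{BD}, and one-step bias correction \cite{ZZ}.

\subsection{Applications}
{\bf 1. Single-Pixel Imaging:} A row of $\A$ is a mask that passes at most all the light of each pixel, and $b$ is the dark count \cite{Hunt}. Our results say how open the masks should be.

{\bf 2. Sensor Arrays:} When the signatures are fixed by chemistry or by a link structure, as in \cite{RMS}, our lower bounds hold for every array with responses in $[0,1]$. They need no eigenvalue condition.

\section{Definitions and Problem Setup}\label{PS}
\noindent{\bf Problem Definition}:
The counts are independent with means $\lambda_i(\w)=b+\mathbf a_i^\top\w$, and $k$, $s>0$, $b\ge0$ are known. Let $\G=\{\w\ge0:\|\w\|_0\le k,\ \|\w\|_1\le s\}$ and
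$$R(\A)=\inf_{\widehat\w}\sup_{\w\in\G}\E\|\widehat\w-\w\|^2,\qquad R^\star=\inf_{\A\in[0,1]^{n\times p}}R(\A).$$
The matrix is deterministic, so the worst signal may depend on it.

\noindent{\bf Notation}:
The norm $\|\cdot\|$ is Euclidean and $S$ is the support of $\w$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\sim$ between two quantities means that their ratio tends to one. We put
$$L_m=\log(ep/m),\qquad L=L_k,\qquad \Lambda=s+b,\qquad h=\min\{kb,\Lambda\}.$$

\begin{definition}{\bf Harmonic Mean Game}:
Let $b>0$, $q\in[0,1]$, $Z\sim\Bin(m,q)$ and $Z'\sim\Bin(m-1,q)$. Set
$$J_m(q)=\E\frac{q(1-q)}{b+sZ/m},\qquad
I_m(q)=\E\frac{q(1-q)}{b+s(1+Z')/m}=(1-q)\,\E\frac{Z/m}{b+sZ/m}.$$
For a probability measure $\rho$ on $[0,1]$, let $I_m(\rho)$ and $J_m(\rho)$ be the averages over $q$ drawn from $\rho$. Define
$$F(\rho,m)=\frac{m}{I_m(\rho)}+\frac{2(k-m)L}{J_m(\rho)},\qquad
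\V=\inf_\rho\max_{1\le m\le k}F(\rho,m).$$
\end{definition}
To interpret this, take a row of Bernoulli$(q)$ entries and a signal with $m$ equal bright entries. Then $J_m(q)$ is the variance of an entry divided by the harmonic mean of the rate. In $I_m(q)$ the harmonic mean is taken over rows that see a given bright entry. The measure $\rho$ describes the mix of row densities.

\section{Main Results}\label{MR}
\subsection{Exact Minimax Risk}
We consider sequences of problems such that
\begin{equation}\label{C}
k\to\infty,\qquad \frac pk\to\infty,\qquad
\frac{k^2L}{n}=o\left(\min\left\{kb+\frac sL,\ \frac{s^2}{\Lambda}\right\}\right).
\end{equation}
The last condition concerns total exposure. Individual counts may have arbitrarily small means.

\begin{theorem}\label{T1}
Let $b>0$ and assume \eqref{C}. Then $R^\star\ge(1-o(1))\V/n$. If also $k^3\log^2p=o(n)$, then
$$R^\star\sim\frac1n\,\inf_\rho\max_{1\le m\le k}\left\{\frac{m}{I_m(\rho)}+\frac{2(k-m)L}{J_m(\rho)}\right\}.$$
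\end{theorem}

\begin{corollary}\label{C1}
Assume \eqref{C} and $kL=o(n)$.
\begin{itemize}
\item[(i)] If $kbL=o(s)$, with $b=0$ allowed, then $R^\star\sim ks/n$.
\item[(ii)] If $s=o(kbL)$, $kb=o(s)$ and $k^3\log^2p=o(n)$, then $R^\star\sim\frac e2k^2bL/n$.
\item[(iii)] If $s=o(kb)$, then $R^\star\sim2(\sqrt b+\sqrt{b+s})^2kL/n$.
\end{itemize}
\end{corollary}

\noindent{\bf Optimal Matrices}:
Binary matrices suffice. In (i), a vanishing share of the rows, of density about $1/k$, locates the support. In (ii), almost all rows have density $2/k$, and the hardest signals have $k/2$ bright entries. In (iii), the optimal density is $\sqrt b/(\sqrt b+\sqrt{b+s})$.

\noindent{\bf Comparison with an Oracle}:
The lower bound in (i) uses signals with one fixed support. Hence knowing the support, even before the matrix is designed, would not improve the leading constant.

\noindent{\bf Brief Proof Outline}:
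Given any matrix, we take $\rho$ to be the law of its row means and place the bright entries at random. Convexity shows that no row is more informative than a Bernoulli row with the same mean. For the upper bound, a pilot estimate identifies the bright entries, and each count is weighted by the inverse of its predicted rate. The harmonic mean is concave, so equal bright entries are the worst case.

\subsection{Linear Sparsity Scaling at Every Intensity}
The next result drops \eqref{C} and the cubic sample size at the price of absolute constants. Let
$$\Psi(m)=\frac mn\left[s+L_m\min\left\{\Lambda,\ mb+\frac{m^2L_m}{n}\right\}\right],$$
and let $k_*$ be the largest $m\in\{1,\dots,k\}$ with $m^2L_m\Lambda\le ns^2$.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for $p\ge16k$, $n\ge CkL$, and all $s>0$ and $b\ge0$,
$$R^\star\asymp\Psi(k_*)\ \text{ if $k_*$ exists},\qquad R^\star\asymp s^2\ \text{ otherwise}.$$
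The upper bound is attained by a binary matrix depending only on $(n,p,k)$ and a polynomial-time decoder with values in $\G$.
\end{theorem}

\noindent{\bf Special Cases}:
When $k_*=k$ and $L\to\infty$, the order $ks/n$ is attainable if and only if $kbL+k^2L^2/n=O(s)$. When $b=0$ and $k^2L\le ns\le k^2L^2$, the risk has order $k^3L^2/n^2$ and does not depend on the scale at all.

\subsection{Lower Bound for Comparable Rates}
\begin{corollary}\label{C2}
Let $2\le k\le p/16$ and $k^2L\Lambda\le ns^2$. If all entries of $\A$ lie in $[a_{\min},1]$, then
$$R(\A)\gtrsim k(b+a_{\min}s)L/n.$$
This remains true when $\|\w\|_1$ is known.
\end{corollary}
Random matrices with entries in $\{1/2,1\}$ meet the hypotheses of \cite[Theorem 1]{RMS} for large $n$. The dimension-free bound stated there therefore cannot hold in general. Its Lemma 5 applies Bernstein's inequality to a sum of absolute deviations, which is not centered. We use no result of \cite{RMS}.

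\section{Conclusions}\label{CO}
We found the order of the minimax risk over all bounded matrices at every intensity, and its exact asymptotic value under the conditions of Theorem \ref{T1}. Several questions are not settled here. We do not know the constant when \eqref{C} fails, or whether $kL=o(n)$ suffices for the constant between phases (i) and (iii). We have not treated unequal backgrounds. We also do not know whether maximum likelihood attains these limits.

\section{Appendix}\label{AP}
The proof of Theorem \ref{T2} does not use Theorem \ref{T1} or Corollary \ref{C1}. It supplies their pilot estimates. In asymptotic arguments $\eps>0$ is small and fixed, and is sent to zero last. The constants in $O(\eps)$ are absolute. Other $O(\cdot)$ and $o(\cdot)$ terms may depend on $\eps$ and on the sequence of problems, but not on $\A$, $\w$ or $m$.

\subsection{Standard Tools}
\noindent{\bf Concentration} \cite{BLM}:
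Let $\zeta=\sum_ic_i(y_i-\E y_i)$ have $|c_i|\le c$ and variance at most $v$. Then
\begin{equation}\label{conc}
\log\E e^{t\zeta}\le\tfrac12t^2ve^{|t|c},\qquad \Pr(|\zeta|>\sqrt{2vx}+cx)\le2e^{-x}.
\end{equation}
The tail bound, Bernstein's inequality, also holds for sums of independent centered variables bounded by $c$.

\noindent{\bf Van Trees Inequality} \cite{GL}:
Let $x_1,\dots,x_m$ be independent with squared-cosine densities on intervals of length $\ell$. Let the rates be positive affine functions of $\x$. For every estimator and every $\mathbf d$ with $\|\mathbf d\|\le1$,
\begin{equation}\label{VT}
\E(\widehat x_t-x_t)^2\ge\frac{d_t^2}{\E\sum_i(\mathbf d^\top\nabla\lambda_i)^2/\lambda_i+4\pi^2/\ell^2}.
\end{equation}

\noindent{\bf Restricted Isometry} \cite[Ch.~9]{FR}:
Put $\Delta(\X)=\max_{|V|\le3k}\|\X_V^\top\X_V-\mathbf I\|_{\rm op}$. Suppose $\X\in\mathbb R^{N\times p}$ has i.i.d.\ centered entries of variance $1/N$, bounded by $K/\sqrt N$. If $0<\delta<1$ and $N\ge C_K\delta^{-2}kL$, then $\Delta(\X)\le\delta$ with probability at least $0.9$.

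\subsection{Proof of Theorem \ref{T1}}
By passing to subsequences, we may assume either $kbL=o(s)$ or $s=O(kbL)$. In the first case, Section \ref{PC1} shows directly that $nR^\star\sim ks\sim\V$. Assume the second, and put $\theta=\sqrt{hL/n}$. From \eqref{C}, $h\le kb$ and Lemma \ref{L1}(d) below,
\begin{equation}\label{scales}
\Lambda=O(hL),\qquad k\theta=o(\min\{h,s\}),\qquad\theta=o(b),\qquad k\theta^2\lesssim\V/n.
\end{equation}
Let $\rho_0$ be the uniform law on the two points $1/2$ and $1/(2k)$.

\medskip\noindent{\bf Lower bound.}
Fix $\A$. Let $q_i$ be the mean of row $i$, let $\rho_A$ be the empirical law of the $q_i$, and put $\rho=(\rho_A+\eps\rho_0)/(1+\eps)$. By Lemma \ref{L1}(a), $F(\rho,m)\le\frac{k}{k-m_0}F(\rho,m_0)$ for $m\le m_0=\lceil\eps k\rceil$. It therefore suffices to prove
\begin{equation}\label{goal}
R(\A)\ge(1-O(\eps))F(\rho,m)/n\qquad\text{for }\eps k\le m\le k.
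\end{equation}

\emph{Step 1: information in an arbitrary row.}
Draw columns $j_1,\dots,j_m$ independently and uniformly. Put $\alpha_i=\frac1m\sum_ta_{ij_t}$, $\mu_i=b+s\alpha_i$, and
$$G_t=\sum_i\frac{(a_{ij_t}-\alpha_i)^2}{\mu_i}+\frac{\eps n}{8\Lambda},\qquad
H_j=\sum_i\frac{(a_{ij}-q_i)^2}{\mu_i},\qquad
H=\frac1p\sum_jH_j+\frac{\eps n}{16h}.$$
Both $1/\mu_i$ and $\frac1m\sum_t(a_{ij_t}-\alpha_i)^2/\mu_i$ are convex functions of $(a_{ij_t})_t\in[0,1]^m$. Their expectations can only increase when these i.i.d.\ variables are replaced by Bernoulli$(q_i)$ variables. The second expectation then becomes
$$\E\left[\left(1-\frac Zm\right)\frac{Z/m}{b+sZ/m}\right]\le I_m(q_i),$$
because one factor decreases in $Z$ and the other increases. Also $\frac1p\sum_j(a_{ij}-q_i)^2\le q_i(1-q_i)$. With Lemma \ref{L1}(b), we obtain
\begin{equation}\label{avg}
\E\sum_tG_t\le(1+\eps)mnI_m(\rho),\qquad \E H\le(1+\eps)nJ_m(\rho).
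\end{equation}

\emph{Step 2: the prior.}
Condition on $j_1,\dots,j_m$. The bright part of the signal is $\sum_tx_t\mathbf e_{j_t}$, with independent squared-cosine $x_t$ on $[(1-2\eps)s/m,(1-\eps)s/m]$.

By Markov's inequality, at least $\eps p/2$ columns have $H_j\le(1+\eps)H$. From these, avoiding the $j_t$, form $k-m$ disjoint blocks of size $M=\lfloor\eps p/(4k)\rfloor$. Independently in each block, put one faint entry of height $\vartheta$ at a uniform position, where
$$\vartheta^2=2(1-5\eps)L/H\le32\theta^2/\eps.$$
By \eqref{scales} the signal lies in $\G$. Background and bright part alone give row $i$ a rate of at least $(1-2\eps)\mu_i$. The Bayes risk is a sum over coordinates, and extra information can only reduce each term.

\emph{Step 3: bright entries.}
Reveal the faint part and apply \eqref{VT} with $\mathbf d=\mathbf e_t-\mathbf 1/m$. The prior term is $O(k^2/s^2)=o(n/\Lambda)$, so the denominator is at most $G_t/(1-2\eps)$. Let $m'$ count the indices $t$ whose column was drawn only once. For these, $w_{j_t}=x_t$. By Cauchy--Schwarz their total risk is at least $(1-O(\eps))m'^2/\sum_tG_t$.

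\emph{Step 4: faint entries.}
Fix a block and reveal everything except the position $j$ in it. The data have law $P_j$, with rates $\mu_i'+\vartheta a_{ij}$ for known $\mu_i'\ge(1-2\eps)\mu_i$. Let $Q$ have rates $\nu_i=\mu_i'+\vartheta q_i$, and put $\delta_i=\vartheta(a_{ij}-q_i)/\nu_i$. Then $\max_i|\delta_i|=O(\theta/b)=o(1)$ and
$$\sum_i\nu_i\delta_i^2\le\frac{\vartheta^2H_j}{1-2\eps}\le2(1-2\eps)L.$$
Under $P_j$, the variable $\log(dP_j/dQ)$ has mean
$$\sum_i\nu_i[(1+\delta_i)\log(1+\delta_i)-\delta_i]\le(1-2\eps+o(1))L$$
and variance $\sum_i\nu_i(1+\delta_i)\log^2(1+\delta_i)=O(L)$. For any disjoint decision regions $E_j$, Chebyshev's inequality now gives
$$\frac1M\sum_jP_j(E_j)\le\max_jP_j\left(\log\frac{dP_j}{dQ}>(1-\eps)L\right)+\frac{e^{(1-\eps)L}}M=o(1).$$
If $(\pi_j)$ is the posterior law of the position, this says $\E\max_j\pi_j=o(1)$. The Bayes risk of the block is thus $\vartheta^2\E(1-\sum_j\pi_j^2)=(1-o(1))\vartheta^2$.

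Adding the two parts and averaging over the $j_t$, we get
$$R(\A)\ge(1-O(\eps))\,\E\left[\frac{m'^2}{\sum_tG_t}+\frac{2(k-m)L}{H}\right].$$
The function $(x,y)\mapsto x^2/y$ is convex, and $\E m'\ge m(1-m/p)$. Jensen's inequality and \eqref{avg} give \eqref{goal}.

\medskip\noindent{\bf Upper bound.}
Mix a nearly optimal measure with $\rho_0$, giving $\rho_0$ weight $\eps$. The resulting $\rho$ satisfies, for all $m\le k$,
\begin{equation}\label{rho}
F(\rho,m)\le(1+O(\eps))\V,\qquad I_m(\rho)\ge\frac{\eps}{8\Lambda},\qquad J_m(\rho)\ge\frac{\eps}{16h}.
\end{equation}

\emph{Step 1: the pilot.}
Spend $\lceil\eps n\rceil$ rows on Theorem \ref{T2}. By \eqref{C} and \eqref{scales}, this yields $\widetilde\w\in\G$ with $\E\|\widetilde\w-\w\|^2\le Kk\theta^2$ for a constant $K$. Let $B=\{j:\widetilde w_j>\sqrt K\theta/\eps\}$, padded with arbitrary indices up to size $\lceil\eps^2k\rceil$ if it is smaller. Put $m=|B|\le k$, $\bv=\widetilde\w_B$ and $\bu=\w-\bv$. Then
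\begin{equation}\label{pilot}
\E|B\setminus S|\le3\eps^2k,\qquad\E\|\bu\|^2=O(k\theta^2),\qquad\E\|\bu\|_1^2=O(k^2\theta^2)=o(h^2).
\end{equation}
Round the entries of $\bv$ up to multiples of $\eps s/k$ to get $\bar\bv$. Since $\|\bar\bv\|_1\le(1+\eps)s$, this vector has only $e^{O(k\log p)}$ possible values.

\emph{Step 2: the matrix.}
For each of the remaining $N$ rows, draw $q_i$ from $\rho$ and then draw i.i.d.\ Bernoulli$(q_i)$ entries. Let $\eta=\eps^6$. For a fixed value of $\bar\bv$, define
$$\ell_{ij}=b+\eta hq_i+\bar v_j+\sum_{l\ne j}a_{il}\bar v_l,\qquad
g_{ij}=\frac{a_{ij}-q_i}{\ell_{ij}},\qquad D_j=\E\frac{q_i(1-q_i)}{\ell_{ij}}.$$
The expectation is over the row. We have $h/k\le\ell_{ij}\le3\Lambda$. Since $\rho$ has mass at least $\eps/2$ at $1/2$, it follows that $1/D_j=O(\Lambda)=O(hL)$.

Given $q_i$, the entry $a_{ij}$ is independent of the rest of its row, and hence of $\ell_{ij}$. So for $l\ne j$,
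$$\E g_{ij}a_{il}=0,\qquad\E g_{ij}a_{ij}=\E g_{ij}^2\ell_{ij}=D_j,\qquad
\E g_{ij}^2a_{il}\le\E\frac{q_i^2(1-q_i)}{\ell_{ij}^2}\le\frac{D_j}{\eta h}.$$
The first inequality holds because $\ell_{ij}$ is nondecreasing in $a_{il}$. Moreover $|g_{ij}|$ and $g_{ij}^2\ell_{ij}$ are at most $k/h$, and their second moments are at most $kD_j/h$.

Write $\langle\cdot\rangle$ for the average over the $N$ rows, and let $\omega=k^3L\log p/N=o(1)$. Apply Bernstein's inequality with $x=O(k\log p)$, take a union bound over $(\bar\bv,j,l)$, and use $1/h=O(LD_j)$. We obtain one realization of the rows for which, for all $\bar\bv$ and all $l\ne j$,
\begin{equation}\label{emp}
\begin{gathered}
|\langle g_{ij}a_{il}\rangle|=O(\sqrt\omega D_j/k),\qquad\langle g_{ij}^2a_{il}\rangle=O(D_j/h),\\
\langle g_{ij}a_{ij}\rangle=(1+o(1))D_j,\qquad\langle g_{ij}^2\ell_{ij}\rangle=(1+o(1))D_j.
\end{gathered}
\end{equation}
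The last relation also gives $\langle g_{ij}^2\rangle=O(kD_j/h)$. We fix this realization.

\emph{Step 3: equal bright entries are worst.}
For $j\notin B$, the numbers $D_j$ have a common value $D_0$. Each $1/D_j$ is a weighted harmonic mean of affine functions of $\bar\bv$, so it is concave, and it is nondecreasing in each coordinate. Both $\sum_{j\in B}1/D_j$ and $1/D_0$ are symmetric in $(\bar v_l)_{l\in B}$. They are therefore largest when all these entries equal $(1+\eps)s/m$.

At that point, use $1/(x+\eta hq)\ge1/x-\eta hq/x^2$, Lemma \ref{L1}(c) and $m\ge\eps^2k$. This gives
$$(1+\eps)D_j\ge I_m(\rho)-8\eta/\Lambda\quad(j\in B),\qquad(1+\eps)D_0\ge J_m(\rho)-25\eps^2/h.$$
By \eqref{rho}, for the actual $\bar\bv$,
\begin{equation}\label{flat}
\sum_{j\in B}\frac1{D_j}\le\frac{(1+O(\eps))m}{I_m(\rho)},\qquad\frac1{D_0}\le\frac{1+O(\eps)}{J_m(\rho)}.
\end{equation}

\emph{Step 4: the decoder.}
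Condition on the pilot, which is independent of the remaining counts. Set
$$z_j=v_j+D_j^{-1}\langle g_{ij}(y_i-\lambda_i(\bv))\rangle=w_j+\beta_j+\zeta_j,$$
where $\zeta_j=D_j^{-1}\langle g_{ij}(y_i-\lambda_i(\w))\rangle$ is centered. We have $\lambda_i(\w)\le\ell_{ij}+\sum_la_{il}|u_l|$. Hence \eqref{emp} gives
$$|\beta_j|\le o(1)\left(|u_j|+\frac{\|\bu\|_1}k\right),\qquad
\Var\zeta_j\le\frac{\kappa_j}{ND_j},\qquad
1\le\kappa_j=1+o(1)+O\left(\frac{\|\bu\|_1+k|u_j|}h\right).$$
By \eqref{pilot}, $\E\max_{|U|\le2k}\|\bm\beta_U\|^2=o(k\theta^2)$ and $\E\sum_{j\in B\cup S}(\kappa_j-1)=o(k)$.

Let $\tau^2=2(1+\eps)L/(ND_0)$, so that $\tau^2\lesssim\theta^2/\eps$. Put $x_j=(z_j-\tau)_+$ for $j\notin B$, and let $U$ index the $k$ largest of these values. The estimate is $\widehat\w=\z_B+\x_U$.

Let $S'=S\setminus B$. Since $|S'|\le k$, the choice of $U$ gives $\|\x_U-\x_{S'}\|^2\le2\|\x_{U\setminus S'}\|^2$. Since $w_j\ge0$, we have $|x_j-w_j|\le|\zeta_j-\tau+\beta_j|$. Therefore
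\begin{equation}\label{split}
\|\widehat\w-\w\|\le\Big(\sum_{j\in B}\zeta_j^2+\sum_{j\in S'}(\zeta_j-\tau)^2\Big)^{1/2}+\|\bm\beta_{B\cup S'}\|+\sqrt2\|\x_{U\setminus S'}\|.
\end{equation}

Consider the last term. Outside $B\cup S$ we have $u_j=0$, so we may take a common value $\kappa_j=\kappa$ with $\E\kappa\to1$. Apply \eqref{conc} with $t=\tau ND_0/\sqrt\kappa$ and $c=k/(hND_0)$. Here $tc\le k\tau/h=o(1)$. Using $y_+^2\le e^y$, we get
$$\E(\zeta_j-\tau\sqrt\kappa)_+^2\le t^{-2}e^{-(1+\eps-o(1))L}\le\frac{\kappa\tau^2}{L^2}\cdot\frac kp.$$
For these $j$, $x_j\le|\beta_j|+\tau(\sqrt\kappa-1)+(\zeta_j-\tau\sqrt\kappa)_+$, and $(\sqrt\kappa-1)^2\le\kappa-1$. Sum the squares of the first two terms over $U\setminus S'$ and those of the third over all $j\notin B\cup S$. Averaging over the pilot gives $\E\|\x_{U\setminus S'}\|^2=o(k\theta^2)$.

Finally, $1/(ND_j)=O(\theta^2)$ and $1/(ND_0)=o(\theta^2)$. So the first term of \eqref{split} has mean square at most
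$$\E\Big[\sum_{j\in B}\frac1{ND_j}+(k-m+|B\setminus S|)\tau^2\Big]+o(k\theta^2)
\le\frac{1+O(\eps)}n\max_mF(\rho,m)+O(\eps)k\theta^2,$$
by \eqref{pilot} and \eqref{flat}. With \eqref{scales} and \eqref{rho}, the risk is at most $(1+O(\eps))\V/n$. $\square$

\begin{lemma}\label{L1}
Let $b>0$, $k\ge2$ and $1\le m\le k$.
\begin{itemize}
\item[(a)] $J_m(\rho)$ and $I_m(\rho)/m$ are nonincreasing in $m$.
\item[(b)] $I_m(\rho_0)\ge1/(8\Lambda)$ and $J_m(\rho_0)\ge1/(16h)$.
\item[(c)] $\E\dfrac{q^2}{(b+s(1+Z')/m)^2}\le\dfrac8{\Lambda^2}$ and $\E\dfrac{q^2}{(b+sZ/m)^2}\le\dfrac1{m^2b^2}+\dfrac{24}{\Lambda^2}$.
\item[(d)] $\V\gtrsim kLh$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A mean of $m+1$ variables is the average of its leave-one-out means, so Jensen's inequality handles $J_m$. The other claim follows from $I_m(q)/m=\E[q(1-q)/(mb+s(1+Z'))]$.

(b) Both $I_m(1/2)$ and $J_m(1/2)$ are at least $1/(4\Lambda)$. The event $Z=0$ gives $J_m(1/(2k))\ge1/(8kb)$.

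(c) For $Y\sim\Bin(r,q)$, shifting the binomial sum shows that $\E\frac1{(Y+1)(Y+2)}\le\frac1{(r+1)(r+2)q^2}$. The first expectation is thus at most $\min\{b^{-2},2s^{-2}\}$. In the second, the event $Z=0$ contributes at most $q^2e^{-mq}/b^2\le(mb)^{-2}$. On $Z\ge1$ we have $Z^{-2}\le\frac6{(Z+1)(Z+2)}$, so that event contributes at most $\min\{b^{-2},6s^{-2}\}$.

(d) For $m=\lceil k/2\rceil$, part (c) and Cauchy--Schwarz give $J_m(q)\le6/h$ for every $q$.
\end{proof}

\subsection{Proof of Corollary \ref{C1}}\label{PC1}
\noindent{\bf The value of the game.}
Let $b>0$. In case (i), $I_k(q)\le1/s$ gives $\V\ge ks$. For $q=k^{-1/2}$, Jensen's inequality gives
$$\frac m{I_m(q)}\le\frac{kb+s+ksq}{q(1-q)}\sim ks.$$
Mixing in $\rho_0$ with weight $\eps$ makes the second term of $F$ at most $32kLh/\eps=o(ks)$. Hence $\V\sim ks$.

In cases (ii) and (iii), $\Lambda=o(hL)$. Mixing in $\rho_0$ makes the first term of $F$ at most $8k\Lambda/\eps=o(\V)$, so only the second term matters.

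In case (ii), take $q=2/k$ and write $\alpha=m/k$. From $J_m(q)\ge q(1-q)^{m+1}/b$,
$$\frac{2(k-m)L}{J_m(q)}\le(1+o(1))(1-\alpha)e^{2\alpha}k^2bL\le(1+o(1))\frac e2k^2bL.$$
Conversely, take $m=\lceil k/2\rceil$ and any $q$. Separating $Z=0$ and using $1/Z\le2/(Z+1)$ otherwise, we find
$$J_m(q)\le\frac{qe^{-mq}}b+\frac2s\le\frac{1+o(1)}{emb}.$$
Hence $\V\sim\frac e2k^2bL$.

In case (iii), let $Y=b+sZ/m$ and $\bar Y=b+sq$. Then
$$\frac1{\bar Y}\le\E\frac1Y=\frac1{\bar Y}+\frac1{\bar Y^2}\E\frac{(Y-\bar Y)^2}Y\le\frac1{\bar Y}\left(1+\frac s{mb}\right).$$
Use the left inequality for all $m$ and the right one for $m=\lceil\eps k\rceil$. This gives
$$\V\sim2kL\min_q\left(\frac bq+\frac{b+s}{1-q}\right)=2kL(\sqrt b+\sqrt{b+s})^2,$$
with minimizer $q^*=\sqrt b/(\sqrt b+\sqrt{b+s})$. The case $s=O(kbL)$ of Theorem \ref{T1} now proves (ii) and the lower bound in (iii).

\medskip\noindent{\bf The lower bound in (i).}
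Fix $m\le k$ columns and discard the rows that vanish on them. Give these coordinates independent squared-cosine priors on $[(1-\eps)s/m,s/m]$. Since $a_{ij}^2\le a_{ij}$, each row satisfies $\sum_ja_{ij}^2/\lambda_i\le m/((1-\eps)s)$, where the sum is over the chosen columns. By \eqref{VT} with $\mathbf d=\mathbf e_t$ and Cauchy--Schwarz,
\begin{equation}\label{oracle}
R^\star\ge m\left(\frac n{(1-\eps)s}+\frac{4\pi^2m^2}{\eps^2s^2}\right)^{-1}.
\end{equation}
This holds for all parameters and all $\eps\in(0,1)$. Take $m=k$ and note that $k^2=o(ns)$ by \eqref{C}.

\medskip\noindent{\bf The upper bounds in (i) and (iii).}
Spend $\lceil\eps n\rceil$ rows on a pilot $\widetilde\w$ from Theorem \ref{T2}. Its risk is within a constant factor of the claimed value. Spend another $\lceil\eps n\rceil$ rows on a list $T$ from Lemma \ref{L2} below, with $\delta=\eps$.

Fill the remaining $N$ rows with i.i.d.\ Bernoulli$(q)$ entries, where $q\in[\eps,1/2]$. Subtract the column means from this block and divide by $\nu=\sqrt{Nq(1-q)}$ to get $\X$. Subtracting $q$ instead would give i.i.d.\ entries. The two Gram matrices differ by $\mathbf f\mathbf f^\top$, where the $f_j$ are independent, centered and sub-gaussian at scale $O(N^{-1/2})$. Thus $\max_{|V|\le3k}\|\mathbf f_V\|^2=O(kL/N)$ with probability at least $0.9$. By the restricted isometry bound and Bernstein's inequality, some realization has $\Delta(\X)=o(1)$ and $\sum_iX_{ij}^2a_{il}=q+o(1)$ for all $j\ne l$.

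Since $\X^\top\mathbf 1=0$, the counts of this block give
$$\z:=\widetilde\w+\nu^{-1}\X^\top(\mathbf y-\bm\lambda(\widetilde\w))=\w+\bm\beta+\bm\zeta,\qquad\bm\beta=(\X^\top\X-\mathbf I)(\w-\widetilde\w).$$
Here $\bm\zeta$ is centered, with coefficients at most $\nu^{-2}$ in absolute value. For every set $U$ and index $j$,
$$\|\bm\beta_U\|^2\le o(1)(1+|U|/k)\|\w-\widetilde\w\|^2,\qquad\Var\zeta_j\le(1+o(1))(b+qs+w_j)/\nu^2.$$

In case (i), take $q=\eps$ and output $\z_T$. The three blocks are independent. By Lemma \ref{L2} and \eqref{C}, both $\E\|\w_{T^c}\|^2$ and $\E\|\bm\beta_T\|^2$ are $o(ks/n)$. Moreover,
$$\E\|\bm\zeta_T\|^2\le(1+o(1))\frac{(1+2\eps)k(b+qs)+s}{\nu^2}=(1+O(\eps))\frac{ks}n.$$

In case (iii), take $q=\max\{\eps,q^*\}$. Threshold $\z$ as in Step 4 of the upper bound above, with $B=\emptyset$ and $D_0=q(1-q)/(b+qs)$. The estimates from \eqref{split} onward apply with $\kappa=1+o(1)$ off the support, $\kappa_j=O(1)$ on it, and $tc\le\tau/(b+qs)=o(1)$. The risk is at most $(1+O(\eps))2kL/(nD_0)$, and $1/D_0\le(\sqrt b+\sqrt{b+s})^2/(1-\eps)$. $\square$

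\subsection{Proof of Theorem \ref{T2}}
We first note that $b+s^2/\Lambda\asymp\Lambda$. Consequently,
\begin{equation}\label{low}
4m^2L_m\Lambda\ge ns^2\quad\Longrightarrow\quad\Psi(m)\asymp mL_m\Lambda/n\gtrsim s^2/m.
\end{equation}
This applies to $m=k_*$ when $k_*<k$, and to $m=1$ when $k_*$ does not exist. Also $\Psi(k_*)\le2s^2/k_*$.

\medskip\noindent{\bf Lower bound.}
By these remarks, it suffices to show $R^\star\gtrsim\min\{s^2/m,\Psi(m)\}$ for all $m\le k$. Inequality \eqref{oracle} with $\eps=1/2$ gives $R^\star\gtrsim\min\{s^2/m,ms/n\}$. For the other term of $\Psi$, put $x=mL_m/n$ and
$$\vartheta^2=c_0\min\{s^2/m^2,\ \Lambda L_m/n,\ xb+x^2\},$$
with $c_0$ a small absolute constant. We must show $R^\star\gtrsim m\vartheta^2$.

Form $r=\max\{1,\lfloor m/2\rfloor\}$ blocks of $M=\lfloor p/r\rfloor\ge16$ columns. In block $t$, draw independent uniform positions $j_t$ and $j_t'$. Let
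$$\w=\vartheta\sum_t\mathbf e_{j_t}+\frac s{2r}\sum_t\mathbf e_{j_t'}\in\G,$$
omitting the second sum if $m=1$. Reveal the $j_t'$.

The sums $Y_i=\sum_ta_{ij_t}$ and $Y_i'=\sum_ta_{ij_t'}$ have a common mean $c_i\le r$ and variance at most $c_i$. Compare the data with independent counts at the conditional mean rates, using $D(\Poisson(\lambda)\|\Poisson(\mu))\le(\lambda-\mu)^2/\mu$. The conditional mutual information between $(j_t)$ and the data is then at most
\begin{equation}\label{MI}
\sum_{i:c_i>0}\E\frac{\vartheta^2c_i}{b+\vartheta c_i+sY_i'/(2r)},
\end{equation}
without the $Y_i'$ term if $m=1$. If $c_i\le1$, which covers $m=1$, the summand is at most $\vartheta^2/(b+\vartheta)$. Otherwise the Chernoff bound $\Pr(Y_i'\le c_i/2)\le e^{-c_i/8}$ shows that it is at most
$$c_ie^{-c_i/8}\frac{\vartheta^2}{b+\vartheta}+\frac{\vartheta^2c_i}{b+sc_i/(4r)}\le\frac{3\vartheta^2}{b+\vartheta}+\frac{4r\vartheta^2}\Lambda.$$
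We have $\vartheta^2/(b+\vartheta)\le\sqrt{c_0}\,x$. Indeed, the reverse inequality would force $\vartheta>\sqrt{c_0}\,x$ and then $\vartheta^2>c_0(xb+x^2)$. So \eqref{MI} is at most $7\sqrt{c_0}\,mL_m\le\frac14r\log M$.

The $j_t$ are independent, so Fano's inequality shows that every decoder misplaces at least $r/2$ of them on average. Decoding each block by the nearest candidate, each misplaced entry implies a squared error of at least $\vartheta^2/2$ in its block. Hence $R^\star\ge r\vartheta^2/4$.

\medskip\noindent{\bf Upper bound.}
The zero estimate has risk at most $s^2$, so assume that $m=k_*$ exists. Use $\lfloor n/2\rfloor$ rows for Lemma \ref{L2} with $\delta=1$. Let $N=\lfloor n/4\rfloor$, and choose $\X\in\{\pm N^{-1/2}\}^{N\times p}$ with $\Delta(\X)\le1/4$. For each row of $\X$, use two binary rows with entries $(1\pm\sqrt NX_{ij})/2$. Unused rows are zero.

The differences of the paired counts, divided by $\sqrt N$, form a vector $\z=\X\w+\bm\xi$. Each coordinate of $\bm\zeta=\X^\top\bm\xi$ satisfies \eqref{conc} with $v=2\Lambda/N$ and $c=1/N$. Integrating the tail from $x=L_m$ and using $L_m/n\le\Lambda$, we get
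\begin{equation}\label{top}
\E\max_{|U|\le2m}\|\bm\zeta_U\|^2\lesssim m(\Lambda L_m/n+L_m^2/n^2)\lesssim mL_m\Lambda/n.
\end{equation}

Given a set $T$, let $\mathcal H$ keep the $m$ entries in $T$ of largest magnitude. Iterate $\x^{t+1}=\mathcal H(\x^t+\X^\top(\z-\X\x^t))$ from $\x^0=0$. Put $\x=\mathcal H(\w)$, and let $U\subset T$ be the union of the supports of $\x^{t+1}$ and $\x$. As $\mathcal H$ selects a best $m$-term approximation on $T$,
\begin{align*}
\|\x^{t+1}-\x\|&\le2\|(\x^t+\X^\top(\z-\X\x^t)-\x)_U\|\\
&\le\tfrac12\|\x^t-\x\|+3\|\X(\w-\x)\|+2\|\bm\zeta_U\|.
\end{align*}
Stop after $O(\log(2+ns))$ steps and project onto $\{\w\ge0:\|\w\|_1\le s\}$. The projection enlarges neither the error nor the support. The result $\widehat\w\in\G$ satisfies
$$\|\widehat\w-\w\|^2\lesssim\frac sn+\|\w-\x\|^2+\|\X(\w-\x)\|^2+\max_{U\subset T,\,|U|\le2m}\|\bm\zeta_U\|^2.$$

Suppose $m<k$, and let $T$ contain all columns. Split $\w-\x$ into groups of $m$ entries in decreasing order. The norms of the groups sum to at most $s/\sqrt m$, so the two middle terms are $\lesssim s^2/m$. By \eqref{low} and \eqref{top}, the risk is $\lesssim\Psi(m)$.

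Suppose $m=k$. Then $\w-\x=\w_{T^c}$ is $k$-sparse. Taking all columns gives risk $\lesssim kL\Lambda/n$. Taking the list of Lemma \ref{L2}, which is independent of $\bm\zeta$, gives risk
$$\lesssim\frac{k\Lambda}n+k\left(\frac{kLb}n+\frac{k^2L^2}{n^2}\right)\lesssim\frac kn\left[s+L\left(kb+\frac{k^2L}n\right)\right].$$
The better of these two choices attains $\Psi(k)$ up to a constant. $\square$

\begin{lemma}\label{L2}
Let $p\ge2k$, $0<\delta\le1$ and $N\ge448kL/\delta$, and put $x=kL/(\delta N)$. There is a binary matrix with $N$ rows, not depending on $s$ or $b$, whose counts yield in polynomial time a set $T$ such that, for all $\w\in\G$,
$$\E|T|\le(1+2\delta)k,\qquad\E\|\w_{T^c}\|^2\lesssim k(xb+x^2).$$
\end{lemma}
\begin{proof}
Let $d=\lceil6L/\delta\rceil$. In each of $d$ layers, assign every column independently to one of $64k$ buckets. For a $k$-set $S$, call $j\notin S$ \emph{covered} if it shares a bucket with $S$ in at least $d/4$ layers. Given the buckets of $S$, these events are independent, and each has probability at most $2^d64^{-d/4}=2^{-d/2}$. There are at most $e^{2kL}$ ways to choose $S$ and $\lceil\delta k\rceil$ further columns, and $e^{2kL}2^{-d\delta k/2}<1$. So we can fix an assignment in which no set of size at most $k$ covers more than $\delta k$ columns outside a $k$-set containing it.

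Use the indicator of each bucket as a row $r=\lfloor N/(64kd)\rfloor\asymp1/x$ times, and add its $r$ counts. Call the bucket \emph{lit} if the total is at least $rb+\gamma$, where $\gamma=16(\sqrt{rb}+1)$. Let $T$ consist of the columns with at least $d/2$ lit buckets.

Enlarge the support to a $k$-set $S$. By Chebyshev's inequality, a bucket disjoint from $S$ is lit with probability at most $1/64$. An uncovered $j\notin S$ needs at least $d/4$ such buckets to enter $T$. This has probability at most $2^{-d/2}\le\delta k/p$, which proves the first claim.

Now let $a=rw_j\ge2\gamma$. The total in a bucket containing $j$ stochastically dominates $\Poisson(rb+a)$. The bucket is therefore unlit with probability at most $4(rb+a)/a^2\le\gamma/(2a)$. Hence
$$\Pr(j\notin T)\le2^d(\gamma/(2a))^{d/2}\le(2\gamma/a)^2.$$
It follows that $w_j^2\Pr(j\notin T)\le(2\gamma/r)^2\lesssim xb+x^2$. The same bound is immediate when $a<2\gamma$. Summing over the support proves the second claim.
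\end{proof}

\subsection{Proof of Corollary \ref{C2}}
Repeat the lower bound of Theorem \ref{T2} with $m=k$ and $\vartheta^2=c_0(b+a_{\min}s)L/n\le c_0s^2/k^2$. Now $Y_i'\ge ra_{\min}$ always. So \eqref{MI} is at most $2nr\vartheta^2/(b+a_{\min}s)\le\frac14r\log M$, and $R(\A)\ge r\vartheta^2/4$. All signals in the prior have the same mass $s/2+r\vartheta$. $\square$

\end{document}
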